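\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{The Entropy Horizon of Spectral Off-Policy Evaluation for POMDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spectral estimator of \citet{nair} evaluates policies in confounded POMDPs by using the whole observable history as a proxy for the latent state. We ask how many time steps it actually deconfounds when it is computed from $n$ trajectories. For POMDPs with positive parameters, the answer is $\log n/R_2$ up to a bounded number of steps, where $R_2$ is the collision entropy rate of the logs. After that it returns the rewards of the naive model that treats observations as states, or zero if there are more observations than states. Other weightings of the histories replace $R_2$ by other R\'enyi rates, and two-stage least squares gives the Shannon rate. A jackknife extends the horizon to $2\log n/R_2$, which we prove optimal among estimators that treat histories as unlabeled columns, when the model may depend on time. Finally, we show that when observations are uninformative, the estimator concentrates around an explicit confounded value.
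\end{abstract}

\section{Introduction}

We study off-policy evaluation (OPE) from logs produced by an agent who saw more than was recorded. A physician, for instance, may choose treatments using signs that never reach the chart. The logs then come from a Partially Observable Markov Decision Process (POMDP) whose behavior policy depends on the latent state, and a Markov model fitted to the observations confuses the effect of an action with the reason it was taken.

\citet{tennenholtz} removed this confounding by using the previous and current observations as proxies for the state. \citet{nair} replaced the previous observation by the entire history. Their formula pseudoinverts a matrix of joint probabilities with one column per history. It is exact at every horizon, and at the horizon $H=4$ of their experiments it was accurate, even in environments built to violate its rank assumption.

In a finite sample, however, each trajectory eventually has a column to itself. The empirical matrix stays well conditioned when this happens, so the computation gives no warning. This raises a question: \emph{for how many steps does the estimator remove confounding, and what does it estimate afterwards?}

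We answer both parts. Let $R_2$ be the exponential rate at which two independent logs cease to agree. For a memoryless evaluation policy with long-run reward $\rho$, and for $H=O(\sqrt n)$, the error of the estimated value is
\begin{equation}\label{eq:main}
\hat v_H-v_H=\Big(H-\frac{\log n}{R_2}\Big)_+(\rho^\circ-\rho)+O_P(1).
\end{equation}
With as many observations as states, $\rho^\circ$ is the long-run reward in the naive Markov model. With more observations than states, $\rho^\circ=0$. Our contributions are as follows.
\begin{itemize}
\item We prove \eqref{eq:main} for a family of estimators. Weighting each history by the $q$th power of its count gives the horizon $\log n/R_q$, where $R_q$ is the R\'enyi entropy rate of order $q$. Before that horizon the estimate is consistent uniformly over all history-dependent policies.
\item We show that removing the pairing of each trajectory with itself doubles the horizon in \eqref{eq:main}. If the model may depend on time, no use of the moment matrices that ignores their column labels does better.
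\item We show that the rank assumption on histories is equivalent to the one-step rank assumption. The history can therefore be discarded, and doing so deconfounds $o(\sqrt n)$ steps.
\item We find the limit of the estimator when observations carry no information, which is the setting in which it appeared robust. It is stable there, but in general biased.
\end{itemize}

\section{Related Work}

\paragraph{OPE in POMDPs} Our object of study is Theorem 3 of \citet{nair}, which builds on \citet{tennenholtz} and \citet{miao18} and comes with no finite-sample analysis. Later work estimates bridge functions \citep{bennett,shi,miao22}, and \citet{kuang} obtain tabular error bounds of order $H^{1.5}/\sqrt n$ under rank conditions. In unconfounded POMDPs, \citet{uehara} use histories as instruments. With indicator features, their linear estimators weight histories as in our cases $q=1$ and $q=2$. \citet{zhang} show that quantities in such guarantees can be exponential in the horizon, and give coverage conditions that prevent this. To our knowledge, no earlier result locates the step at which a history-based estimator fails or determines its output beyond that step.

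\paragraph{Spectral learning} Our propagation of small operator errors follows \citet{hsu}. The reading of spectral learning as instrumental-variable regression is due to \citet{hefny}. \citet{denis} prove dimension-free concentration for empirical Hankel matrices and suggest that concentration is no reason to limit their size. Their bounds control absolute error. For the fixed-length histories considered here, the signal itself decays exponentially.

\paragraph{Many instruments} In a single linear regression, many weak instruments pull two-stage least squares toward ordinary least squares \citep{bekker,bound}. The jackknife remedy is due to \citet{angrist}. \citet{chao} give conditions for its consistency, and \citet{mikusheva} prove a matching impossibility result. Gaussian limits under weak instruments go back to \citet{staiger}. These are the closest precedents for the mechanism we study. Our instruments have exponentially unequal frequencies, so the weighting changes the exponent of the sample size. We must also control a rank truncation, and a product of regressions that passes through the transition. The constant $2/R_2$ is familiar from the height of random tries \citep{pittel}, and our lower bound uses a second-moment calculation for broken samples \citep{bai}.

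\section{Preliminaries}

\paragraph{POMDPs} The latent states, observations and actions lie in finite sets $\mathcal U,\mathcal Z,\mathcal A$, with $k=|\mathcal U|$, $d=|\mathcal Z|$ and $2\le k\le d$. The emission matrix $O\in\mathbb R^{d\times k}$ and the transition matrices $T_a\in\mathbb R^{k\times k}$ are column-stochastic. Rewards lie in $[0,1]$ and have mean vectors $\bar r_a\in\mathbb R^k$. Given $(u_t,a_t)$, the variables $z_t,r_t,u_{t+1}$ are independent of each other and of the past. An initial observation $z_{-1}$ is independent of everything else given $u_0$. Histories are $h_{-1}=z_{-1}$ and $h_t=(z_{-1},z_0,a_0,\ldots,a_{t-1},z_t)$.

\paragraph{Policies} The behavior policy draws $a_t\sim\pi_b(\cdot|u_t)$ and induces the law $P^b$. Put $D_a=\diag(\pi_b(a|\cdot))$ and $T^b=\sum_aT_aD_a$. An evaluation policy $\pi_e$ may depend on $(z_0,a_0,\ldots,z_t)$. We call it \emph{memoryless} if it is a fixed kernel $\pi_e(a|z_t)$. The product of its action probabilities along $\tau=(z_0,a_0,\ldots,z_t,a_t)$ is $\Pi_e(\tau)$.

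\paragraph{Problem} From $n$ independent logs we estimate $\rho_t=\E^{\pi_e}r_t$ and $v_H=\sum_{t=0}^H\rho_t$. The model is fixed, $n\to\infty$, and $H$ may depend on $n$. We write $P^b(Z_t,a,\mathcal H_{t-1})$ for the matrix of joint probabilities with $a_t=a$, rows indexed by $z_t$ and columns indexed by $h_{t-1}$.

\begin{assumption}\label{as:pos}
All entries of $O$, $T_a$, $\pi_b$ and the joint law of $(z_{-1},u_0)$ are at least some $\eta>0$.
\end{assumption}

\begin{assumption}\label{as:rank}
$\rank P^b(Z_t,a,\mathcal H_{t-1})=k$ for all $t\ge0$ and $a\in\mathcal A$.
\end{assumption}

The second is the rank assumption of \citet{nair}. Both hold almost surely when the parameters are drawn uniformly at random.

\subsection{History Estimators}

Fix a step $t$ and an action $a$. For each trajectory, let $x=e_{z_t}\in\mathbb R^d$ be the indicator vector of its observation. Let $y$ stack the blocks $\mathbf 1\{z_t=z\}e_{z_{t+1}}$ and $\mathbf 1\{z_t=z\}r_t$ over $z\in\mathcal Z$. At the last step only the reward blocks are needed.

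The \emph{cell} $h$ is the event $\{h_{t-1}=h,\ a_t=a\}$. It has probability $p_h$ and conditional means $x_h,y_h$. With $O_z=\diag(O(z|\cdot))$, let $B_a$ stack the blocks
\[
B_a(z)=OT_aO_zO^+,\qquad g_a(z)=\bar r_a^\top O_zO^+ .
\]
Assumption~\ref{as:rank} gives $O^+O=I$. Since $x_h=O\,P^b(U_t|h,a)$, we have
\begin{equation}\label{eq:moment}
y_h=B_ax_h .
\end{equation}

Suppose cell $h$ contains $N_h$ trajectories, with sample means $\hat x_h,\hat y_h$. The \emph{order-$q$ estimator} sums over nonempty cells and sets
\begin{equation}\label{eq:est}
G=\sum_hN_h^q\,\hat x_h\hat x_h^\top,\qquad
F=\sum_hN_h^q\,\hat y_h\hat x_h^\top,\qquad
\hat B_{t,a}=\Phi(G,F):=F\,[G]_k^+,
\end{equation}
where $[G]_k$ keeps the $k$ largest eigenvalues of $G$. From the blocks of these matrices it forms
\begin{equation}\label{eq:rho}
\hat\rho_t=\sum_\tau\Pi_e(\tau)\,\hat g_{t,a_t}(z_t)\,\hat B_{t-1,a_{t-1}}(z_{t-1})\cdots\hat B_{0,a_0}(z_0)\,\hat P(Z_0),
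\qquad \hat v_H=\sum_{t=0}^H\hat\rho_t .
\end{equation}
With $B_a$ and $P^b(Z_0)$ in place of their estimates, the factors $O^+O$ cancel and \eqref{eq:rho} gives $\rho_t$.

\begin{remark}[Choice of $q$]
Order $2$ is Theorem 3 of \citet{nair}, with empirical probabilities and their singular-vector choice of projection. Indeed, $X=\hat P(Z_t,a,\mathcal H_{t-1})$ has columns $N_h\hat x_h/n$. If the rows of $M$ are its top $k$ left singular vectors, then $(MX)^+M=X^\top[XX^\top]_k^+$. Order $0$ is their variant with conditional probabilities. Order $1$ is two-stage least squares with history indicators as instruments, truncated to rank $k$.
\end{remark}

\section{The Entropy Horizon}

Let $\bar P$ be the behavior law with the latent chain at stationarity, and let $\bar p(w)$ be the probability it gives to a word $w\in(\mathcal Z\times\mathcal A)^m$. Define
\[
R_q=\lim_{m\to\infty}\frac{\log\sum_w\bar p(w)^q}{(1-q)m}\quad(q>1),\qquad
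R_1=\lim_{m\to\infty}\frac{-\sum_w\bar p(w)\log\bar p(w)}{m},\qquad
t_q=\frac{\log n}{R_q}.
\]
These rates exist and are positive (Lemma~\ref{lem:entropy}), and they are nonincreasing in $q$.

The \emph{naive model} is the MDP on $\mathcal Z$ with transitions $\bar P(z_{t+1}|z_t,a_t)$ and mean rewards $\E_{\bar P}[r_t|z_t,a_t]$. For a memoryless $\pi_e$, put $\rho=\lim_t\rho_t$ and
\[
\rho^\circ=\begin{cases}\text{the long-run reward of $\pi_e$ in the naive model}&\text{if }d=k,\\ 0&\text{if }d>k.\end{cases}
\]

\begin{assumption}\label{as:eval}
The policy $\pi_e$ is memoryless. If $d>k$, then also $\pi_e(a|z)>0$ for all $z,a$, and for each $a$ the $k$th and $(k+1)$th largest values of $\bar P(z_t=\cdot\,,a_t=a)$ differ.
\end{assumption}

\subsection{Orders Greater than One}

\begin{theorem}\label{thm:main}
Let $q>1$ and $H=O(\sqrt n)$, and suppose Assumptions~\ref{as:pos}--\ref{as:rank} hold.
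\begin{enumerate}
\item[(a)] If $t_q-H\to\infty$, then $\sup_{\pi_e}|\hat v_H-v_H|\to0$ in probability, where the supremum is over all history-dependent policies.
\item[(b)] Under Assumption~\ref{as:eval},
\[
\sum_{t\le\min(H,t_q)}|\hat\rho_t-\rho_t|+\sum_{t_q<t\le H}|\hat\rho_t-\rho^\circ|=O_P(1).
\]
Consequently $\hat v_H-v_H=(H-t_q)_+(\rho^\circ-\rho)+O_P(1)$.
\end{enumerate}
\end{theorem}

When $\rho^\circ\ne\rho$, the critical sample size is therefore $e^{R_qH}$, with no polynomial correction. Within the range $H=O(\sqrt n)$, the error vanishes if $ne^{-R_qH}\to\infty$ and diverges if $ne^{-R_qH}\to0$.

\begin{proof}[Proof sketch]
Before $t_q$, the weights $N_h^q$ concentrate on large cells, whose sample means nearly satisfy \eqref{eq:moment}. After $t_q$, they concentrate on cells of size one. Then $G$ is nearly diagonal, and \eqref{eq:est} is an ordinary regression of $y$ on $z_t$, which fits the naive model. If $d>k$, the truncation also deletes all but the $k$ most frequent observations for each action, so probability mass decays geometrically. The key estimate is that the $k$th eigenvalue of $G$ is comparable to the total weight at \emph{every} step. This keeps the operators bounded during the transition. The full proof is in Appendix~\ref{app:main}.
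\end{proof}

For joint probabilities, the transition itself has a closed form. Put $\Gamma=\sum_hp_h^2x_hx_h^\top$, $G^\circ_t=\diag P^b(Z_t,a)$ and $F_t^\circ=\E^b[\mathbf 1\{a_t=a\}yx^\top]$. Then $B^\circ_{t,a}=F_t^\circ(G_t^\circ)^{-1}$ is the naive regression at step $t$.

\begin{theorem}\label{thm:cross}
Let $q=2$ and $d=k$. Under Assumptions~\ref{as:pos}--\ref{as:rank},
\[
\hat B_{t,a}=B_a+(B^\circ_{t,a}-B_a)\,G_t^\circ\big((n-1)\Gamma+G_t^\circ\big)^{-1}+O_P(n^{-1/4}),
\]
with constants that do not depend on $t$.
\end{theorem}

The pseudoinverse thus acts as a ridge regression that shrinks toward the confounded model. Its sampling fluctuations are small at every step, so agreement between independent datasets is no evidence that confounding has been removed. The proof is in Appendix~\ref{app:pairs}.

\subsection{Two-Stage Least Squares}

At order one the horizon is set by the Shannon rate. Here we locate it to first order (see Appendix~\ref{app:main}).

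\begin{theorem}\label{thm:shannon}
Let $q=1$, $H=O(\sqrt n)$ and $\kappa\in(0,1)$. Under Assumptions~\ref{as:pos}--\ref{as:rank},
\[
\sup_{\pi_e}\sum_{t\le\min(H,(1-\kappa)t_1)}|\hat\rho_t-\rho_t|\to0
\]
in probability. If Assumption~\ref{as:eval} also holds, then $\max_{(1+\kappa)t_1\le t\le H}|\hat\rho_t-\rho^\circ|\to0$ in probability.
\end{theorem}

\begin{remark}[An advantage of joint probabilities]
If $R_2<R_1$, the joint-probability estimator outlasts two-stage least squares by order $\log n$ steps. In that interval almost every trajectory has a unique history, yet the estimator remains consistent, because it relies on the vanishing fraction of trajectories with unusually likely histories.
\end{remark}

\section{Extending the Horizon}

\subsection{Deleting Self-Pairs}

At order $2$, the matrices $G$ and $F$ are sums of $x_ix_j^\top$ and $y_ix_j^\top$ over ordered pairs of trajectories in the same cell. The shrinkage in Theorem~\ref{thm:cross} comes from the pairs with $i=j$. Following \citet{angrist}, define the \emph{jackknife estimator} by deleting those pairs before applying $\Phi$.

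\begin{theorem}\label{thm:jack}
Under Assumptions~\ref{as:pos}--\ref{as:rank}, if $2t_2-H\to\infty$, then the jackknife estimator satisfies $\sup_{\pi_e}|\hat v_H-v_H|\to0$ in probability.
\end{theorem}

This reduces the required sample size to its square root. To see whether a better correction exists, define the \emph{column} of a history $h$ at step $t$ as the multiset of tuples $(z_t,a_t,r_t,z_{t+1})$ of the trajectories with $h_{t-1}=h$, omitting $z_{H+1}$. Call an estimator \emph{label-blind} if it sees, for each $t$, only the unordered collection of nonempty columns. It may be randomized. This class contains every order $q$, the jackknife, and any regularization or reweighting that treats the columns symmetrically.

\begin{theorem}\label{thm:lower}
Take any POMDP with $k=d=|\mathcal A|=2$ that satisfies Assumptions~\ref{as:pos}--\ref{as:rank}, and let $H-2t_2\to\infty$. There are two modifications of it, affecting only the transition into step $H$ and the parameters at step $H$, with the following properties. Both satisfy the positivity and rank assumptions up to step $H$. For a constant evaluation policy and all large $n$, every label-blind estimator has $|\hat v_H-v_H|\ge1/100$ with probability at least $0.45$ in one of them.
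\end{theorem}

Theorem~\ref{thm:jack} also holds for these two models, so $2t_2$ is a sharp threshold for them. The time dependence prevents an estimator from learning the model in the first few steps and extrapolating. The estimators \eqref{eq:est} fit each step separately and never extrapolate in this way. Both proofs are in Appendix~\ref{app:pairs}.

\subsection{Discarding the History}

Theorem~\ref{thm:lower} limits a class of estimators, and one can escape it by using the labels to merge columns. Even merging all histories with the same last observation loses no identification power.

\begin{theorem}\label{thm:onestep}
Assumption~\ref{as:rank} holds if and only if $\rank P^b(Z_t,a,Z_{t-1})=k$ for all $t,a$. Under Assumptions~\ref{as:pos}--\ref{as:rank} and for $H=o(\sqrt n)$, the order-$2$ estimator with $z_{t-1}$ in place of $h_{t-1}$ satisfies
\[
\sup_{\pi_e}\max_{t\le H}|\hat\rho_t-\rho_t|=O_P\big((H+1)/\sqrt n\big).
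\]
\end{theorem}

The proof is in Appendix~\ref{app:pairs}. Given the equivalence, the rate follows from a standard perturbation argument.

\begin{remark}[The previous action]
\citet{nair} describe their history assumption as strictly weaker than the one-step assumption. Histories as they define them end in an observation, and then the two are equivalent. If $a_{t-1}$ is appended to $h_{t-1}$, the assumption does become weaker, but only as weak as the one-step assumption for the pair $(z_{t-1},a_{t-1})$. Our results hold under that convention too. In the proofs, replace $z_{t-1}$ by this pair and $T^b$ by the block row $[T_{a'}D_{a'}]_{a'\in\mathcal A}$.
\end{remark}

\section{Uninformative Observations}

In their third and fourth experiments, \citet{nair} take $O=o\mathbf 1^\top$ for a probability vector $o$, so that observations are pure noise. They report that the history estimator still has small residuals. The next result, proved in Appendix~\ref{app:noise}, identifies what it estimates. For a memoryless policy, put $\bar\pi(a)=\sum_zo(z)\pi_e(a|z)$ and
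\[
\rho_t^\#=\sum_a\bar\pi(a)\,r^\#_{t,a},\qquad
r^\#_{t,a}=\frac{\sum_hp_h^2\,\E^b[r_t|h,a]}{\sum_hp_h^2}.
\]

\begin{theorem}\label{thm:noise}
Let $q=2$, $d=k$ and $O=o\mathbf 1^\top$, and suppose Assumptions~\ref{as:pos} and \ref{as:eval} hold. For each fixed $t$, $\hat\rho_t$ converges in distribution as $n\to\infty$ to a random variable $\rho_t^\infty$. There is $c>0$ such that
\[
\Pr\big(|\rho^\infty_t-\rho_t^\#|>e^{-ct}\big)\to0\qquad\text{as }t\to\infty .
\]
\end{theorem}

Although the estimator inverts a matrix that is singular in the population, averaging over many histories keeps it stable. Its center $\rho^\#_t$ is a weighted average of observational reward means. This offers an explanation for the reported robustness: the residuals are small whenever that confounded average happens to be near $\rho_t$.

\section{An Example}

Let states, observations and actions take values $\pm1$, with $u_0$ uniform. The state persists with probability $3/4$, whatever the action. Each observation equals the state with probability $3/4$, and $z_{-1}$ is a second such reading of $u_0$. The behavior policy plays $a_t=u_t$ with probability $9/10$. The mean reward is $\frac12+\frac25u-\frac1{10}a$. Always playing $+1$ earns $0.4$ per step, and always playing $-1$ earns $0.6$.

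\paragraph{Horizons} Two independent logs agree in $(z_t,a_t)$ with probability $41/80$ if their states agree, and $27/400$ otherwise. Agreement of the states is a Markov chain that keeps its value with probability $5/8$. Hence $e^{-R_2}\approx0.337$ is the top eigenvalue of
\[
\begin{pmatrix}5/8&3/8\\3/8&5/8\end{pmatrix}\begin{pmatrix}41/80&0\\0&27/400\end{pmatrix}.
\]
The rate $R_1$ is at least the entropy of $(z_t,a_t)$ given $u_{t-1}$, whose law is $(41,9,15,15)/80$. One more deconfounded step therefore multiplies the required data by about $2.97$ for joint probabilities, by at least $3.37$ for two-stage least squares, and by about $1.72$ for the jackknife. At $n=10^6$, $t_2\approx12.7$.

\paragraph{Values} We have $\E^b[u_t|z_t,a_t=1]=\frac57+\frac3{14}z_t$, and the conditional mean of $z_{t+1}$ is a quarter of this. Solving for stationarity gives $\rho^\circ=\frac25+\frac{16}{53}\approx0.702$ for always playing $+1$. By symmetry, $\rho^\circ\approx0.298$ for always playing $-1$. Theorem~\ref{thm:main} then shows that for $1.5\,t_2\le H=O(\sqrt n)$, the estimator prefers the worse policy with probability tending to one.

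If the observations are replaced by fair coins, then $\E^b[u_t|h,a_t=1]\ge1/2$ for every $h$. For always playing $+1$, Theorem~\ref{thm:noise} gives a center $\rho_t^\#\ge0.6$, against a true reward of $0.4$.

\section{Conclusion and Future Work}

A tabular history proxy deconfounds a logarithmic number of steps, with a constant set by a R\'enyi entropy rate of the logs. Beyond that horizon the estimator converges to the naive answer or to zero. The jackknife attains the best horizon available to label-blind estimators, and going further requires using the structure of the histories. Our constants depend on the model, and our entropy estimates use positivity. Sparse models, the horizon for orders $q<1$, and the behavior of two-stage least squares inside its transition window remain open.

\appendix

\section{Proofs for the Entropy Horizon}\label{app:main}

Positive constants $c,C$ may change between lines. They may depend on the model, on $q$, on fixed tolerances and, under Assumption~\ref{as:eval}, on $\pi_e$. They never depend on $n$, $t$ or $H$. We write $\asymp$ for equality up to such constants, and $\lambda_j$ for the $j$th largest eigenvalue, with $\lambda_{d+1}=0$. For the step and action under discussion,
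\[
m_q=\sum_hp_h^q,\qquad W=\sum_hN_h^q .
\]
Since $\hat\rho_t$ does not depend on $H$, we may prolong the trajectories whenever convenient.

\subsection{Entropy and Conditioning}

\begin{lemma}\label{lem:entropy}
Under Assumption~\ref{as:pos}, the rates $R_q$ exist and are positive, and $\max_hp_h\le(1-\eta)^t$. For $q>1$ we have $m_q\asymp e^{-(q-1)R_qt}$. For each $\delta>0$, the cells with $|\log p_h+tR_1|>\delta t$ have total probability at most $Ce^{-ct}$.
\end{lemma}

\begin{proof}
Given the past, each latent state has probability in $[\eta,1]$, and the same is true at stationarity. So the conditional probability of a word $w$ given the past is within a factor $\eta^{\pm1}$ of $\bar p(w)$. In particular,
\begin{equation}\label{eq:quasi}
\eta\,\bar p(w)\bar p(w')\le\bar p(ww')\le\eta^{-1}\bar p(w)\bar p(w').
\end{equation}
For $t\ge1$, a history has the form $h=(z_{-1},w,z_{t-1})$ with $w$ of length $t-1$, and $p_h\asymp\bar p(w)$. It therefore suffices to prove the last two claims for words under $\bar p$.

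Let $s_m=\sum_{|w|=m}\bar p(w)^q$. By \eqref{eq:quasi}, $\eta^{-q}s_m$ is submultiplicative and $\eta^qs_m$ is supermultiplicative. Fekete's lemma gives the existence of $R_q$ and $\eta^q\le s_me^{(q-1)R_qm}\le\eta^{-q}$. The rate $R_1$ exists by stationarity. Each observation has conditional probability at most $1-\eta$, which gives the bound on $p_h$ and the positivity of the rates.

For the last claim, cut $w$ into blocks $w_j$ of length $m$ and a remainder. By \eqref{eq:quasi},
\[
\Big|\log\bar p(w)-\sum_j\log\bar p(w_j)\Big|\le C(t/m+m).
\]
The process is stationary and ergodic, so the Shannon--McMillan theorem gives $\E|\log\bar p(w_j)+mR_1|=o(m)$. Conditioning on the earlier blocks multiplies this bound by at most $\eta^{-1}$. Fix $m$ large in terms of $\delta$ and apply Azuma's inequality to the variables $\log\bar p(w_j)$, which are bounded by $Cm$.
\end{proof}

\begin{lemma}\label{lem:cond}
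Under Assumptions~\ref{as:pos}--\ref{as:rank}, $v^\top\Gamma v\ge cm_2\|v\|^2$ for $v\in\range O$. For $q\ge1$ and each $t,a$, with probability at least $1-C\exp(-cn^{1/q})$,
\begin{equation}\label{eq:good}
\lambda_k(G)\ge cW,\qquad W\ge cn,\qquad \|\hat B_{t,a}\|\le C .
\end{equation}
\end{lemma}

\begin{proof}
Write $h_{t-1}=(\sigma,z)$, where $z=z_{t-1}$ and $\sigma$ is the preceding prefix, which is empty if $t=0$. Since
\[
P^b(Z_1,a,\mathcal H_0)=OD_aT^bP^b(U_0,\mathcal H_0)
\]
has rank $k$, so do $O$ and $T^b$. For $t\ge1$,
\begin{equation}\label{eq:factor}
P^b(Z_t,a,Z_{t-1}|\sigma)=OD_aT^b\diag\big(P^b(U_{t-1}|\sigma)\big)O^\top .
\end{equation}
The diagonal entries are at least $\eta$. So this matrix has column space $\range O$ and $k$th singular value at least $c$. The same holds at $t=0$ by Assumption~\ref{as:rank}. Its columns are $P^b(z,a|\sigma)x_{(\sigma,z)}$, with $P^b(z,a|\sigma)\in[\eta^2,1]$. Hence
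\begin{equation}\label{eq:span}
\sum_zP^b(z,a|\sigma)^q\,(v^\top x_{(\sigma,z)})^2\ge c\|v\|^2\qquad(v\in\range O).
\end{equation}
Taking $q=2$, multiplying by $P^b(\sigma)^2$ and summing over $\sigma$ proves the claim about $\Gamma$.

Now condition on the prefixes of all trajectories. Let $n_\sigma$ be their counts and $S=\sum_\sigma n_\sigma^q$, so that $S\ge\max(n,W)$. Two uses of Jensen's inequality give, for $h=(\sigma,z)$,
\[
\E\big[N_h^q(v^\top\hat x_h)^2\big]\ge\E[N_h^q]\,(v^\top x_h)^2\ge n_\sigma^qP^b(z,a|\sigma)^q(v^\top x_h)^2 .
\]
By \eqref{eq:span} and the Courant--Fischer theorem, $\lambda_k(\E G)\ge cS$.

A cell whose vector of observation counts is $s$ contributes $\|s\|_1^{q-2}ss^\top$ to $G$. This function is continuous on the nonnegative orthant, with gradient $O(\|s\|_1^{q-1})$. Resampling the continuation of one trajectory with prefix $\sigma$ therefore changes $G$ by at most $Cn_\sigma^{q-1}$. The squares of these bounds sum to at most
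\[
C\sum_\sigma n_\sigma^{2q-1}\le CS^{2-1/q}.
\]
McDiarmid's inequality, applied to each entry, gives $\lambda_k(G)\ge cS$ outside an event of probability $C\exp(-cS^{1/q})$. Since $\|G\|\le W$ and $\|F\|\le\sqrt2\,W$, all three bounds in \eqref{eq:good} follow.
\end{proof}

\subsection{Perturbation and Propagation}

The map $\Phi$ is unchanged when both arguments are multiplied by the same positive number. We use the following fact about it.

\begin{lemma}\label{lem:pert}
Let $G_0\succeq0$, $\|(G_0,F_0)\|\le C_0$ and $\lambda_k(G_0)-\lambda_{k+1}(G_0)\ge c_0$. Let $G$ be symmetric and put $\delta=\|G-G_0\|+\|F-F_0\|$. If $\delta\le c_0/4$, or if $\|\Phi(G,F)\|\le C_0$, then $\|\Phi(G,F)-\Phi(G_0,F_0)\|\le C\delta$.
\end{lemma}

\begin{proof}
If $\delta\le c_0/4$, then by Weyl's inequality both $\lambda_k$ and $\lambda_k-\lambda_{k+1}$ are at least $c_0/2$ along the segment between the two arguments. The map $\Phi$ is smooth where both are positive, so its derivative along such segments is uniformly bounded by compactness. If $\delta>c_0/4$ and $\Phi(G,F)$ is bounded, the claim is immediate.
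\end{proof}

Put $\eps_t=\max_a\|\hat B_{t,a}-B_a\|$ and $\eps_{-1}=\|\hat P(Z_0)-P^b(Z_0)\|_1$, so that $\E\eps_{-1}\le Cn^{-1/2}$. For a word $\tau$ of $t$ observation--action pairs, let $\hat b_t(\tau)$ be the product of the $t$ estimated operators and $\hat P(Z_0)$ in \eqref{eq:rho}. Let $b_t(\tau)$ be its population version.

\begin{lemma}\label{lem:prop}
If $\sum_{s=-1}^t\eps_s\le1$, then for every evaluation policy
\[
|\hat\rho_t-\rho_t|\le C\sum_{s=-1}^t\eps_s,\qquad
\sum_\tau\Pi_e(\tau)\|\hat b_{t+1}(\tau)\|_1\le C .
\]
\end{lemma}

\begin{proof}
A nonempty product of true operators has the form $OA_m\cdots A_1O^+$, where each $A_j=T_{a_j}O_{z_j}$ is nonnegative. Fix any prefix and any $w\in\mathbb R^k$. The policy-weighted sum of $\|OA_m\cdots A_1w\|_1$ over all continuations is at most $\|w\|_1$, because for a basis vector $w$ it is a total probability. True operators therefore amplify weighted $\ell_1$ norms by at most $\|O^+\|_{1\to1}$, however many of them are applied.

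Let $L_t=\sum_\tau\Pi_e(\tau)\|\hat b_t(\tau)-b_t(\tau)\|_1$. Telescope the difference of the products, with true operators to the left of each operator error and estimated operators to its right. Since $\sum_\tau\Pi_e(\tau)\|b_s(\tau)\|_1=1$, this gives
\[
L_{t+1}\le C\eps_{-1}+C\sum_{s=0}^t\eps_s(1+L_s).
\]
The discrete Gronwall inequality yields $1+L_{t+1}\le\exp(C\sum_{s\le t}\eps_s)$. Finally, $|\hat\rho_t-\rho_t|\le CL_t+C\eps_t(1+L_t)$.
\end{proof}

Summing over $t$, we obtain that whenever $\sum_{s\le t'}\eps_s\le1$,
\begin{equation}\label{eq:sum}
\sup_{\pi_e}\sum_{t\le t'}|\hat\rho_t-\rho_t|\le C\sum_{s=-1}^{t'}(t'+1-s)\,\eps_s .
\end{equation}

\subsection{Operators Before and After the Horizon}

Let $\mathcal E$ be the event that \eqref{eq:good} holds for all $t\le H$ and all $a$. If $q>1$, we also require on $\mathcal E$ that
\begin{equation}\label{eq:W}
W\ge 2^{-q}n^qm_q\asymp n\,e^{(q-1)R_q(t_q-t)}\qquad\text{for all }t\le t_q\text{ and all }a.
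\end{equation}
By H\"older's inequality, $W^{1/q}\ge\sum_hN_h(p_h/\|p\|_q)^{q-1}$. The right side is a sum of $n$ independent $[0,1]$-valued variables, and its mean is $n\|p\|_q\ge cn^{1/q}$ for $t\le t_q$. A Chernoff bound, Lemma~\ref{lem:cond} and a union bound give $\Pr(\mathcal E)\to1$.

\begin{lemma}\label{lem:early}
If $q>1$ and $t\le t_q$, then $\E[\eps_t\mathbf 1_{\mathcal E}]\le Ce^{-c(t_q-t)}$. If $q=1$ and $t\le(1-\kappa)t_1$, then $\E[\eps_t\mathbf 1_{\mathcal E}]\le Cn^{-c}$.
\end{lemma}

\begin{proof}
Let $G_0=W^{-1}\sum_hN_h^qx_hx_h^\top$ and $F_0=B_aG_0$, and let $\delta$ be the distance from $(G,F)/W$ to $(G_0,F_0)$. The range of $G_0$ lies in $\range O$. On $\mathcal E$, if $\delta$ is below a small constant, then $\lambda_k(G_0)\ge c$. In that case $\Phi(G_0,F_0)=B_aOO^+=B_a$, and Lemma~\ref{lem:pert} gives $\|\hat B_{t,a}-B_a\|\le C\delta$. For larger $\delta$, the same bound holds on $\mathcal E$ because $\hat B_{t,a}$ is bounded.

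Given the counts, the sample means in cell $h$ have expected error $O(N_h^{-1/2})$. By \eqref{eq:moment},
\begin{equation}\label{eq:delta}
\E[\delta\mid(N_h)_h]\le C\sum_{h:N_h\ge1}\frac{N_h^q}{W}\,N_h^{-1/2}.
\end{equation}
For $q>1$, put $\theta=\min\{1,1/(2q-2)\}$. Then $N_h^{-1/2}\le(N_h^{1-q})^\theta$, so Jensen's inequality bounds \eqref{eq:delta} by $C(n/W)^\theta$. Now use \eqref{eq:W}.

For $q=1$, Cauchy--Schwarz bounds \eqref{eq:delta} by $C\sqrt{J_t/W}$, where $J_t$ is the number of distinct histories $h_{t-1}$ in the sample. This number is nondecreasing in $t$, so take $t=\lfloor(1-\kappa)t_1\rfloor$. There are at most $Ce^{(1+\kappa)R_1t}\le Cn^{1-\kappa^2}$ cells with $p_h\ge e^{-(1+\kappa)R_1t}$. By Lemma~\ref{lem:entropy}, the other cells contain at most $Cne^{-ct}$ trajectories in expectation. Thus $\E J_t\le Cn^{1-c}$, and $W\ge cn$ on $\mathcal E$.
\end{proof}

Let $(G^\circ,F^\circ)$ be the stationary values of $(G_t^\circ,F_t^\circ)$. Put $B_a^\circ=\Phi(G^\circ,F^\circ)$ and $\eps_t^\circ=\max_a\|\hat B_{t,a}-B_a^\circ\|$. The matrix $G^\circ$ is diagonal, and Assumptions~\ref{as:pos} and \ref{as:eval} give $\lambda_k(G^\circ)>\lambda_{k+1}(G^\circ)$. If $\mathcal Z_a$ indexes its $k$ largest entries, the blocks of $B_a^\circ$ are
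\begin{equation}\label{eq:naive}
B_a^\circ(z)=\mathbf 1\{z\in\mathcal Z_a\}\,\bar P(Z_{t+1}|z,a)\,e_z^\top,\qquad
g_a^\circ(z)=\mathbf 1\{z\in\mathcal Z_a\}\,\E_{\bar P}[r_t|z,a]\,e_z^\top .
\end{equation}

\begin{lemma}\label{lem:late}
On $\mathcal E$ we have $\eps_t^\circ\le\delta_t'+\delta_t''$, for nonnegative variables with $\E[(\delta_t'')^2]\le C/n$ and
\[
\E\delta_t'\le\begin{cases}Ce^{-c(t-t_q)}&\text{if }q>1\text{ and }t\ge t_q,\\ Ce^{-ct}&\text{if }q=1\text{ and }t\ge(1+\kappa)t_1.\end{cases}
\]
\end{lemma}

\begin{proof}
Let $\Delta=\sum_hN_h^q\mathbf 1\{N_h\ge2\}$. The pair $(G,F)/n$ is within $C\Delta/n$ of the sample average of $\mathbf 1\{a_t=a\}(xx^\top,yx^\top)$. That average has variance $O(1/n)$, and its mean is within $Ce^{-ct}$ of $(G^\circ,F^\circ)$ because $T^b$ is positive. By Lemma~\ref{lem:pert}, it remains to bound $\E\Delta/n$.

A binomial variable $N$ with mean $\mu$ satisfies $\E[N^q\mathbf 1\{N\ge2\}]\le C\mu^2$ for $\mu\le1$, and $\E N^q\le C\mu^q$ for $\mu\ge1$. For $1<q\le2$, this gives
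\[
\E\Delta/n\le Cn^{q-1}m_q\asymp e^{-(q-1)R_q(t-t_q)}.
\]
For $q>2$ there is an additional term $Cnm_2$, and $nm_2\le(n^{q-1}m_q)^{1/(q-1)}$ by Jensen's inequality.

For $q=1$, we have $\E\Delta/n\le\sum_hp_h\min(1,np_h)$ and $n\le e^{R_1t/(1+\kappa)}$. Split the sum at $p_h=e^{-R_1t/(1+\kappa/2)}$. The smaller cells contribute at most $e^{-ct}$, and Lemma~\ref{lem:entropy} bounds the total probability of the larger ones.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and \ref{thm:shannon}}

\paragraph{Before the horizon} For $q>1$ and $t'\le t_q$, Lemma~\ref{lem:early} bounds the expectation on $\mathcal E$ of the right side of \eqref{eq:sum} by
\begin{equation}\label{eq:earlysum}
C\big(n^{-1/2}\log n+e^{-c(t_q-t')}\big).
\end{equation}
The same bound applies to $\sum_{s\le t'}\eps_s$. Taking $t'=H$ proves Theorem~\ref{thm:main}(a). For $q=1$ and $t'\le(1-\kappa)t_1$, the bound is $Cn^{-c}\log^2n$, which proves the first claim of Theorem~\ref{thm:shannon}.

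\paragraph{After the horizon} Now let $\pi_e$ satisfy Assumption~\ref{as:eval}. Define
\[
\hat b_t=\sum_\tau\Pi_e(\tau)\hat b_t(\tau),\qquad
\hat K_t=\sum_{z,a}\pi_e(a|z)\hat B_{t,a}(z),\qquad
\hat f_t=\sum_{z,a}\pi_e(a|z)\hat g_{t,a}(z).
\]
Then $\hat b_{t+1}=\hat K_t\hat b_t$ and $\hat\rho_t=\hat f_t\hat b_t$. Define $K^\circ$ and $f^\circ$ in the same way from \eqref{eq:naive}. We claim there is $\gamma_0>0$ such that on $\mathcal E$, if $\eps_s^\circ\le\gamma_0$ for all $t''\le s\le t$, then
\begin{equation}\label{eq:contract}
|\hat\rho_t-\rho^\circ|\le Ce^{-c(t-t'')}\big(1+\|\hat b_{t''}\|_1\big)+C\sum_{s=t''}^te^{-c(t-s)}\eps_s^\circ .
\end{equation}

Suppose first that $d=k$. On $\mathcal E$ every $G$ is invertible. Summing the transition block $z$ of $\hat y_h$ over the next observation gives $e_z^\top\hat x_h$, so
\begin{equation}\label{eq:mass}
\mathbf 1^\top\hat B_{t,a}(z)=e_z^\top GG^{-1}=e_z^\top .
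\end{equation}
Hence $\mathbf 1^\top\hat K_t=\mathbf 1^\top$ and $\mathbf 1^\top\hat b_t=1$ at every step, including those in the transition. The matrix $K^\circ$ is the transition matrix of $\pi_e$ in the naive model. Its entries are at least $\eta$, so it contracts zero-sum vectors by a factor $1-\eta$ in $\ell_1$. Let $b^\circ$ be its stationary law, so that $\rho^\circ=f^\circ b^\circ$. From $\hat b_{t+1}-b^\circ=\hat K_t(\hat b_t-b^\circ)+(\hat K_t-K^\circ)b^\circ$ we get
\[
\|\hat b_{t+1}-b^\circ\|_1\le(1-\eta+C\gamma_0)\|\hat b_t-b^\circ\|_1+C\eps_t^\circ .
\]
Iterating with $\gamma_0$ small gives \eqref{eq:contract}.

Suppose next that $d>k$. Then $K^\circ$ is substochastic. Some column $z^*$ has sum less than one, because $\mathcal Z_a\ne\mathcal Z$ and $\pi_e>0$. Every column puts at least a fraction $\eta$ of its mass on $z^*$, so $\|(K^\circ)^2\|_{1\to1}<1$. For small $\gamma_0$, each product $\hat K_{s+1}\hat K_s$ therefore has norm at most $1-c$. This gives \eqref{eq:contract} with $\rho^\circ=0$.

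\paragraph{Crossing the transition} For $q>1$, fix an integer $m$ and put $t'=\lfloor t_q\rfloor-m$ and $t''=\lceil t_q\rceil+m$. By \eqref{eq:earlysum}, Lemma~\ref{lem:late} and Markov's inequality, the event
\[
\mathcal E\cap\Big\{\sum_{s\le t'}(t'+1-s)\eps_s\le1\Big\}\cap\Big\{\max_{t''\le s\le H}\eps_s^\circ\le\gamma_0\Big\}
\]
has probability at least $1-Ce^{-cm}-CH/n-o(1)$. On this event, the steps up to $t'$ contribute at most $C$ to the sum in Theorem~\ref{thm:main}(b), and $\|\hat b_{t'+1}\|_1\le C$ by Lemma~\ref{lem:prop}.

All operators are bounded by \eqref{eq:good}. So $\|\hat b_{t''}\|_1$ and the contribution of the steps between $t'$ and $t''$ are at most $C^{m+1}$. By \eqref{eq:contract}, the remaining steps contribute at most $C^{m+1}+C\sum_{s=t''}^H\eps^\circ_s$. On $\mathcal E$, the last sum has expectation at most $C(1+H/\sqrt n)$. Since $m$ is arbitrary, the total is $O_P(1)$. The formula for $\hat v_H-v_H$ follows because the latent chain under $\pi_e$ is positive, so $\sum_t|\rho_t-\rho|<\infty$. This proves Theorem~\ref{thm:main}.

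For $q=1$, take $\kappa'<\kappa$, $t'=\lfloor(1-\kappa')t_1\rfloor$ and $t''=\lceil(1+\kappa')t_1\rceil$. The same argument gives $\|\hat b_{t''}\|_1\le C^{\kappa't_1+1}$ with probability tending to one, and Lemma~\ref{lem:late} gives $\max_{t''\le s\le H}\eps^\circ_s\to0$ in probability. Neither this $C$ nor the constants in \eqref{eq:contract} depend on $\kappa'$. For $t\ge(1+\kappa)t_1$, the first term of \eqref{eq:contract} is at most $C^{\kappa't_1+2}e^{-c(\kappa-\kappa')t_1}$, which tends to zero if $\kappa'$ is small enough. This proves Theorem~\ref{thm:shannon}. \qed

\section{Pairs of Trajectories and Merged Histories}\label{app:pairs}

For $q=2$, let $(\tilde G,\tilde F)$ be the sum of $(x_ix_j^\top,y_ix_j^\top)$ over ordered pairs $i\ne j$ in the same cell. By \eqref{eq:moment}, its mean is $n(n-1)(\Gamma,B_a\Gamma)$. Each entry of each summand lies in $[0,1]$. Summands on disjoint pairs are independent. The expected product of two entries is at most $m_3$ if their pairs share one trajectory, and at most $m_2$ if they share both. Since $m_3\le m_2^{3/2}$,
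\begin{equation}\label{eq:ustat}
\E\big\|(\tilde G,\tilde F)-n(n-1)(\Gamma,B_a\Gamma)\big\|^2\le C\big(n^2m_2+n^3m_2^{3/2}\big).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:cross}}

The self-pairs have mean $n(G_t^\circ,F_t^\circ)$ and variance $O(n)$. As $d=k$, Lemma~\ref{lem:cond} shows that all eigenvalues of $\E G$ are of order $n+n^2m_2$. After division by this quantity, $(G,F)$ has variance at most
\[
\frac Cn+\frac{C}{\sqrt n}\,\frac{(nm_2)^{3/2}}{(1+nm_2)^2}\le\frac C{\sqrt n}.
\]
Lemma~\ref{lem:pert} gives
\[
\hat B_{t,a}=\big((n-1)B_a\Gamma+B^\circ_{t,a}G_t^\circ\big)\big((n-1)\Gamma+G_t^\circ\big)^{-1}+O_P(n^{-1/4}),
\]
which rearranges to the stated formula. \qed

\subsection{Proof of Theorem~\ref{thm:jack}}

By Lemma~\ref{lem:entropy}, $\omega_t:=n\sqrt{m_2}\asymp e^{R_2(2t_2-t)/2}$. Let $\delta_t$ be the distance from $(\tilde G,\tilde F)/(n(n-1)m_2)$ to $(\Gamma,B_a\Gamma)/m_2$, maximized over actions. For $t\le2t_2$, \eqref{eq:ustat} gives
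\[
\E\delta_t^2\le C(\omega_t^{-2}+\omega_t^{-1})\le Ce^{-c(2t_2-t)}.
\]
Hence $\sum_{t\le H}(H+1-t)\delta_t\to0$ in probability. By Lemma~\ref{lem:cond}, $\Gamma/m_2$ has the same range as $O$ and $k$th eigenvalue at least $c$, so $\Phi(\Gamma,B_a\Gamma)=B_a$. With probability tending to one, Lemma~\ref{lem:pert} gives $\eps_t\le C\delta_t$ for all $0\le t\le H$. Now apply \eqref{eq:sum}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Code states, observations and actions by $\pm1$, and put $s=u_{H-1}-\E^bu_{H-1}$. For $\gamma\in\{1/2,1/4\}$, let $\alpha=\gamma/50$ and $\beta=1/(8\gamma)$. Model $\gamma$ has $r_H\in\{0,1\}$ and
\[
\E[u_H|u_{H-1},a_{H-1}]=\alpha s,\qquad
\E[z_H|u_H]=\beta u_H,\qquad
P^b(a_H=a,r_H=r|u_H=u)=\tfrac14(1+\gamma aru).
\]
The new probabilities, and the determinants of the new transition and emission matrices, are bounded away from zero uniformly in $H$. Thus both assumptions hold. So do \eqref{eq:span} and Lemma~\ref{lem:prop}, with the emission matrix of the relevant step in place of $O$, and the proof of Theorem~\ref{thm:jack} applies to both models.

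\paragraph{The values differ} Let $\pi_e$ always play $+1$. Its mean final reward in state $u$ is $(1+\gamma u)/(2+\gamma u)$, so
\[
\rho_H=\frac{2-\gamma^2+\gamma\,\E^{\pi_e}u_H}{4-\gamma^2},\qquad|\E^{\pi_e}u_H|\le2\alpha .
\]
This is within $0.003$ of $7/15$ in one model, and within $0.001$ of $31/63$ in the other. The earlier rewards agree, so the values differ by more than $1/50$.

\paragraph{The columns hide the difference} Let $X$ be the log through step $H-1$, and write $z=z_H$ and $Y=(a,r)=(a_H,r_H)$. Let $\mathcal D$ consist of the unordered sample of $(X,z)$ and, separately, the unordered sample of $(z,Y)$. The columns at steps before $H$ are functions of the first sample. With probability at least $1-Cn^2e^{-R_2H}\to1$, all histories $h_{H-1}$ are distinct. The columns at step $H$ are then singletons and form the second sample. Up to an event of vanishing probability, a label-blind estimator therefore sees only $\mathcal D$.

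Put $\mu=\E^b[s|X]$, so that $|\mu|\le2$ and $\E^b\mu=0$. Relative to the law of $X$ times the uniform law of $(z,a,r)$, summing out $u_H$ gives the density
\[
1+\alpha\beta\mu z+\beta\gamma zar+\alpha\gamma\mu ar .
\]
Let $Q$ have density $(1+\alpha\beta\mu z)(1+\beta\gamma zar)$. This law is the same for both models, since $\alpha\beta=1/400$ and $\beta\gamma=1/8$. The variable $z$ is uniform under all three laws, and $X,Y$ are independent given $z$ under $Q$. The likelihood ratio of model $\gamma$ to $Q$ is $1+\phi\psi$, where
\[
\phi=\frac{\alpha\gamma(1-\beta^2)\mu}{1+\alpha\beta\mu z},\qquad
\psi=\frac{ar}{1+\beta\gamma zar}.
\]
Given $z$, both have mean zero under $Q$, and $\|\phi\|_\infty\|\psi\|_\infty\le1/50$.

Condition on all the $z$'s, and consider the $N$ trajectories that share one value of $z$. Forgetting how their $X$'s and $Y$'s are paired averages the likelihood ratio over permutations. The result is
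\[
\Lambda=\sum_{j=0}^N\binom Nj^{-1}\mathsf e_j(\phi_1,\ldots,\phi_N)\,\mathsf e_j(\psi_1,\ldots,\psi_N),
\]
where $\mathsf e_j$ is the $j$th elementary symmetric polynomial. The terms are orthogonal under $Q$, so
\[
\E_Q\Lambda^2=\sum_{j=0}^N\big(\E_Q[\phi^2|z]\,\E_Q[\psi^2|z]\big)^j\le(1-50^{-2})^{-1}.
\]
There are two values of $z$. Hence the $\chi^2$ divergence of $\mathcal D$ from its law under $Q$ is at most $(1-50^{-2})^{-2}-1<10^{-3}$ in each model. Since total variation is at most $\frac12\sqrt{\chi^2}$, the two laws of $\mathcal D$ are within $0.04$ of each other. Every label-blind test between the models thus errs with probability at least $0.48-o(1)$ in one of them. An estimate with error below $1/100$ identifies the model, which proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:onestep}}

The two rank conditions coincide at $t=0$. For $t\ge1$, put $L=OD_aT^b$. Then
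\[
P^b(Z_t,a,\mathcal H_{t-1})=L\,P^b(U_{t-1},\mathcal H_{t-1}),\qquad
P^b(Z_t,a,Z_{t-1})=L\diag\big(P^b(U_{t-1})\big)O^\top .
\]
Either condition implies that $O^\top$ maps onto $\mathbb R^k$. The column space of the second matrix is then the image under $L$ of all vectors supported on the support of $u_{t-1}$, and so it contains the column space of the first. The reverse inclusion holds because the columns of the second matrix are sums of columns of the first.

Under Assumption~\ref{as:pos}, the second matrix has $k$th singular value at least $c$ uniformly in $t$, as in \eqref{eq:factor}. The one-step moment matrices have fixed dimensions, so their empirical versions have errors $\delta_t$ with $\E\delta_t\le Cn^{-1/2}$. Thus $\sum_{t\le H}\delta_t=O_P((H+1)/\sqrt n)=o_P(1)$. Lemmas~\ref{lem:pert} and \ref{lem:prop} finish the proof. \qed

\section{Proof of Theorem~\ref{thm:noise}}\label{app:noise}

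Each $z_t$ with $t\ge0$ has law $o$ and, under $P^b$, is independent of all other variables. Let $V$ be the space of zero-sum vectors in $\mathbb R^d$. For a step $t$ and an action $a$, sum over the trajectories $i$ in cell $h$ to define
\[
\zeta_h=\frac1{\sqrt n}\sum_i(e_{z^i_t}-o),\qquad
\zeta'_h=\frac1{\sqrt n}\sum_i\pi_e(a|z^i_t)(e_{z^i_{t+1}}-o),\qquad
w_h=\frac1n\sum_i\pi_e(a|z^i_t)\,r^i_t .
\]
Put $\varphi_h=(N_h/n,\zeta_h)\in\mathbb R\times V$. For responses $\ell=(\ell_h)_h$ and $\xi\in V$, define the least-squares prediction
\[
\mathcal L_{t,a}[\ell](\xi)=\Big(\sum_h\ell_h\varphi_h^\top\Big)\Big(\sum_h\varphi_h\varphi_h^\top\Big)^{-1}\binom1\xi .
\]
When the Gram matrices are invertible, \eqref{eq:mass} lets us write $\hat b_t=o+\xi_t/\sqrt n$ with $\xi_t\in V$. The invertible linear map $(\nu,\xi)\mapsto n\nu o+\sqrt n\,\xi$ sends $\varphi_h$ to $N_h\hat x_h$ and $(1,\xi_t)$ to $n\hat b_t$. Least-squares predictions are invariant under such a change of regressors. Therefore
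\begin{equation}\label{eq:gauss}
\xi_{t+1}=\sum_a\mathcal L_{t,a}[\zeta'](\xi_t),\qquad
\hat\rho_t=\sum_a\mathcal L_{t,a}[w](\xi_t).
\end{equation}

\paragraph{The limit in $n$} We have $N_h/n\to p_h$ and $w_h\to\bar\pi(a)p_hr_h$, where $r_h=\E^b[r_t|h,a]$. Over any finite number of steps, $\xi_0$ and all the $\zeta_h,\zeta_h'$ converge jointly to a centered Gaussian family. For fixed $t$ and $a$, the variables $\zeta_h,\zeta'_h$ are mutually uncorrelated, so their limits are independent. The covariance of $\zeta_h$ is $p_h\Sigma$ and that of $\zeta_h'$ is at most $p_h\Sigma$, where $\Sigma=\diag(o)-oo^\top$ is positive definite on $V$.

There are at least $d$ histories, so each limiting Gram matrix is almost surely invertible. By the continuous mapping theorem, $\hat\rho_t$ converges in distribution to the variable $\rho^\infty_t$ obtained by running \eqref{eq:gauss} on the limits. We now work with these limits, realized for all $t$ on one probability space.

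\paragraph{The limit in $t$} Let $\epsilon_t=(1-\eta)^t$, so that $m_2\le\epsilon_t$ and $m_3\le\epsilon_tm_2$. Rescale the regressors to $\tilde\varphi_h=(p_h/\sqrt{m_2},\zeta_h)$. This moves the point of prediction to $(1/\sqrt{m_2},\xi_t)$. Consider
\[
\sum_h\tilde\varphi_h\tilde\varphi_h^\top-\begin{pmatrix}1&0\\0&P^b(a_t=a)\Sigma\end{pmatrix},\qquad
\sum_h\zeta_h'\tilde\varphi_h^\top,\qquad
\frac1{\sqrt{m_2}}\sum_hp_h(r_h-r^\#_{t,a})\tilde\varphi_h^\top .
\]
The first coordinate of the third expression vanishes by the definition of $r^\#_{t,a}$. Every other entry of these expressions has mean zero and variance $O(m_2+m_3/m_2)=O(\epsilon_t)$. By Chebyshev's inequality and the Borel--Cantelli lemma, almost surely all three have norm at most $\epsilon_t^{1/4}$ for all large $t$ and all $a$. In particular, the rescaled Gram matrices eventually have bounded inverses.

Put $\chi_t=e^{-R_2t/2}\|\xi_t\|$, and recall that $m_2\asymp e^{-R_2t}$. Since $p_h$ is the first regressor, $\mathcal L_{t,a}[p](\xi)=1$ for every $\xi$. For all large $t$, \eqref{eq:gauss} therefore gives
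\[
\chi_{t+1}\le C\epsilon_t^{1/4}(1+\chi_t),\qquad
|\rho_t^\infty-\rho_t^\#|\le C\epsilon_t^{1/4}(1+\chi_t).
\]
Each $\chi_t$ is almost surely finite, so the first inequality forces $\chi_t\to0$. The second then shows that, for a small enough fixed $c>0$, almost surely $|\rho_t^\infty-\rho_t^\#|\le e^{-ct}$ for all large $t$. \qed

\end{document}
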